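# Exact sampling thresholds for plug-in long range dependence statistics of Gaussian functional time series in manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz-Medina and Crujeiras test for long range dependence (LRD) by reconstructing $T$ random fields on a $d$-dimensional manifold from noisy values at $M$ sites, and plugging the reconstructions into a weighted periodogram statistic with bandwidth $B_T$. For smoothness $s>d/2$, their null theory requires $M\gg T^{2+d/s}$. We determine how far this can be lowered for invariant Gaussian series under Gaussian noise. The spectral eigenvalues are assumed to lie within a large constant factor of $(1+n)^{-2s-d}|\omega|^{-\alpha(n)}$, with $0\le l\le\alpha(n)\le L<1/2$. We find the exact order of $M$ above which the plug-in statistic can be equivalent in mean square to the fully observed one. Under the null hypothesis it is $(T\sqrt{B_T})^{(2s+d)/(4s+d)}$. The lower bound holds for all sites that are fixed in time and for every square integrable reconstruction map, linear or not, that is applied to each field separately. Series least squares attains it. For that estimator on uniform random sites, with sieve dimension $k\to\infty$ and $k^2/M\to0$, we also give necessary and sufficient conditions for the Gaussian null limit, with a corrected normalization.

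### Highlights

- Research highlight 1. Two terms set the number of sites that a plug-in statistic needs. One comes from noise, and a common memory exponent lowers it. The other comes from aliasing. Nonlinear denoising of the individual fields improves neither.
- Research highlight 2. For $d=2$, $s=3$ and $B_T=T^{-1/4}$, the exact null threshold in our Gaussian class is $T^{1/2}$. The known sufficient order was $T^{8/3}$.

## 1 Introduction

The asymptotic theory of the weighted periodogram operator under short range dependence (SRD) is due to [13]. Curve time series with LRD are studied in [10] through the long-run covariance operator, and in [14] through an operator-valued memory parameter. In the second framework, [15] proposes an LRD test for fully observed series on compact two-point homogeneous spaces.

In [16] this test is extended to noisy observations at $M=T^\gamma$ uniform random sites. Each field is reconstructed by least squares (LS) on $k=T^{\tilde\alpha}$ Laplace–Beltrami eigenfunctions, with $k^2/M\to0$. The null limit is obtained by showing that the plug-in and fully observed statistics are close in mean square. This is done under $\min\{(\gamma-\tilde\alpha)/2,\tilde\alpha s/d\}>1$, which forces $\gamma>2+d/s$. Yet the simulations in [16] report accurate sizes with as few as $T^{1/2}$ sites. Its concluding section points to the balance between sampling, smoothness and memory as a difficult question.

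Sufficient conditions for smoothing first and estimating afterwards are given in [19] for independent curves. Discretely observed functions are treated for spectral density operators in [13] and [9]. Minimax transitions from sparse to dense sampling are known for means [4] and principal components [18]; see [3] for covariance inference across these regimes. Those lower bounds range over all estimators, so they do not measure the cost of reconstructing first. Aliasing of the angular power spectrum on spherical grids is described in [7]. We know of no earlier lower bound for plug-in spectral statistics over all reconstruction maps.

This paper proves such a bound, under both SRD and LRD, and shows that it is attained. The proof compares three weakly correlated models in which a single field has the same law. Across these models, the nonlinear part of any reconstruction is white in time up to second order terms. The linear part must therefore carry the signal, and with it the noise and the aliased fine scales. These contributions are positive operators, so they cannot cancel.

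Section 2 introduces the statistic and the plug-in schemes. Section 3 states the thresholds. Section 4 treats limit laws, and includes an example in which aliased long memory turns a Gaussian limit into a Rosenblatt limit. Section 5 evaluates the exponents for the parameters used in [16], and Section 6 concludes. Background lemmas are in Appendix A and proofs in Appendix B. No result of [15] or [16] is used.

## 2 Methodological approach

Let $\mathbb M_d$ be a compact connected two-point homogeneous space of dimension $d$ and diameter $\pi$, with normalized measure $\nu$. Put $H=L^2(\mathbb M_d,\nu;\mathbb R)$. Let $e_1,e_2,\dots$ be orthonormal Laplace–Beltrami eigenfunctions, listed by increasing degree $n(j)$. Let $\Pi_N$ be the span of those of degree at most $N$. We call the numbers $\dim\Pi_N\asymp(1+N)^d$ *sieve dimensions*.

We use the following standard facts (see, e.g., [2]):

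- The sum $\sum_{n(j)=n}e_j(x)^2$ does not depend on $x$.
- Products satisfy $\Pi_N\Pi_{N'}\subset\Pi_{N+N'}$.
- Along a unit speed geodesic, an element of $\Pi_N$ is a trigonometric polynomial of degree at most $N$.

The symbol $\|\cdot\|$ denotes the $H$ norm, the Euclidean norm or the Hilbert–Schmidt norm. The operator norm is $\|\cdot\|_{\rm op}$, and $\preceq$ is the order of self-adjoint operators.

### 2.1 The test statistic

Let $X_t=\sum_jX_{tj}e_j$, where the coordinates are independent centered stationary Gaussian series with
$$E[X_{tj}X_{t+u,j}]=\int_{-\pi}^{\pi}e^{iu\omega}f_{n(j)}(\omega)\,d\omega .$$
Let $W$ be an even probability density on $[-1,1]$, and let $W^{(T)}$ be the $2\pi$-periodization of $B_T^{-1}W(\cdot/B_T)$. Put
$$h=\sqrt{B_T},\qquad m=Th .$$
The statistic of [15, 16] is $\sqrt{B_TT}$ times the average of the weighted periodogram operator over $[-h/2,h/2]$. It can be written as $\mathcal S_{B_T}=\sqrt{B_TT}\,S(X)$, where
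$$S(X)=\sum_{t,u=0}^{T-1}A_{tu}\,X_t\otimes X_u,\qquad A_{tu}=\frac1{2\pi T}\sum_rq_r\cos((t-u)\omega_r). \tag{1}$$
Here $\omega_r=2\pi r/T\in(-\pi,\pi]$ and $q_r=\frac{2\pi}{m}\int_{-h/2}^{h/2}W^{(T)}(\omega-\omega_r)\,d\omega$.

### 2.2 Plug-in schemes

The data are the sites $Z=(Z_1,\dots,Z_M)$ and the vectors
$$\mathbf Y_t=\big(X_t(Z_i)+\varepsilon_{i,t}\big)_{i\le M},\qquad 0\le t<T .$$
A *plug-in scheme* consists of a law for $Z$, independent of $(X,\varepsilon)$, and a measurable map $\Phi$. It produces
$$\widehat X_t=\Phi(Z,\mathbf Y_t,\xi_t)\in H,\qquad \widehat{\mathcal S}_{B_T}=\sqrt{B_TT}\,S(\widehat X).$$
The $\xi_t$ are optional i.i.d. auxiliary variables, independent of everything else. We require $E\|\widehat X_t\|^2<\infty$ for all models considered. The sites may be deterministic. The scheme may depend on $T$, on $M$, on the noise level and on the parameters of the model class.

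The *series LS scheme* of [16], with $k=\dim\Pi_N$ and $N\ge1$, is
$$\widehat X_t(x)=b(x)'(\mathbf B'\mathbf B)^-\mathbf B'\mathbf Y_t, \tag{2}$$
where $b=(e_1,\dots,e_k)'$ and $\mathbf B$ has rows $b(Z_i)'$.

Partition $\mathbb M_d$ into the Voronoi cells of a maximal $\delta/N$-separated set, with $\delta$ the small constant of Lemma 3. We call the sites *balanced* if each cell $O$ contains between $M\nu(O)/2$ and $2M\nu(O)$ of them.

## 3 Sampling thresholds for discretely observed functional data

### 3.1 Assumptions

(i) The $\varepsilon_{i,t}$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ fixed.

(ii) The law of $X$ belongs to the class $\mathcal C$ defined by
$$f_n(\omega)=(1+n)^{-2s-d}g_n(\omega)|\omega|^{-\alpha(n)},\qquad l\le\alpha(n)\le L,\qquad \Lambda^{-1}\le g_n\le\Lambda,$$
with $g_n$ even and continuous. Here $s>d/2$ and $0\le l\le L<1/2$.

(iii) $B_T=T^{-\beta}$ with $0<\beta<1$.

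The null hypothesis $H_0$ corresponds to $l=L=0$, and the alternative of [16] to $l>0$. The fields have Sobolev smoothness of every order below $s$. Constants $c,C>0$ may depend on the fixed parameters, but not on $T$, $M$, $k$ or the scheme. All bounds are for large $T$.

We measure the plug-in error against the fluctuation of the fully observed statistic:
$$\mathcal R=\sup_{\mathcal C}\frac{E\|\widehat{\mathcal S}_{B_T}-\mathcal S_{B_T}\|^2}{E\|\mathcal S_{B_T}-E\mathcal S_{B_T}\|^2}.$$
If $\mathcal R\to0$, any limit law of the standardized $\mathcal S_{B_T}$ passes to $\widehat{\mathcal S}_{B_T}$, with the same centering and scaling.

The test in [15] is implemented through matrix entries and projections of the statistic. We therefore also fix a basis function $e$, and define $\mathcal R_e$ in the same way with $\|\cdot\|$ replaced by $|\langle\,\cdot\,e,e\rangle|$.

### 3.2 Lower bounds and their attainment

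Put $a=1+2s/d>2$ and $\lambda_j=(1+n(j))^{-2s-d}\asymp j^{-a}$. Define
$$k_*=\big(h^{l-L}\sqrt m\big)^{2/(2a-1)},\qquad M_*=h^l\sqrt{mk_*}+k_*,$$
$$k_\circ=\big(h^{l-L}\sqrt m\big)^{1/a},\qquad M_\circ=h^l\sqrt m+k_\circ .$$
In both $M_*$ and $M_\circ$, the first term comes from noise and the second from aliasing. We also write
$$\bar k=\min\{M,(Mh^{-L})^{1/a}\},\qquad \underline k=h^{-(L-l)/(a-1)}.$$

**Theorem 1.** *Assume (i)–(iii), with $\Lambda$ at least a constant $\Lambda_0(l,L)$. For every $M\ge1$, every plug-in scheme satisfies*
$$\mathcal R\ge c\left(\frac{k_*}{\max\{\bar k,\underline k\}}\right)^{2a-1},\qquad
\mathcal R_e\ge c\min\left\{m,\ \frac{h^{2l}m}{M^2}+\Big(\frac{k_\circ}{M}\Big)^{2a}\right\}.$$

The proof reduces an arbitrary map to its linear part through a Hermite expansion. It then applies singular value inequalities and a cubature bound (see B.1).

**Theorem 2.** *Assume (i)–(iii). Let $k=\dim\Pi_N\le m$ and $e\in\Pi_N$, and put*
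$$z=\Big(\frac{k_*}k\Big)^{2a-1}+\frac{h^{2l}mk}{M^2},\qquad z_e=\Big(\frac{k_\circ}k\Big)^{2a}+\frac{h^{2l}m}{M^2}.$$
*Balanced sites exist when $M\ge Ck$. On such sites, scheme (2) satisfies*
$$\mathcal R\le C\big(z+\sqrt{zk/m}\big),\qquad \mathcal R_e\le C\big(z_e+\sqrt{z_e/m}\big).$$
*For independent uniform sites, set $\widehat X_t=0$ when they are not balanced. The same bounds then hold with the additional term $Cmke^{-cM/k}$.*

The proof is in B.2. Discarding badly conditioned designs is a device used in [5]. Together the two theorems give the exact thresholds (see B.3).

**Corollary 1.** *Under the assumptions of Theorem 1, let $M=M(T)$, and take infima over all plug-in schemes. Then*
$$\inf\mathcal R\to0\iff M/M_*\to\infty,\qquad\qquad \inf\mathcal R_e\to0\iff M/M_\circ\to\infty .$$
*Each infimum diverges if the corresponding ratio tends to zero. Independent uniform sites suffice once the second term of $M_*$ or $M_\circ$ is multiplied by $\log T$. Under $H_0$ this changes neither order, and*
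$$M_*\asymp m^{\frac{2s+d}{4s+d}},\qquad M_\circ\asymp m^{1/2}.$$
*Under $H_0$, if $M\to\infty$ and $M\le m$, then $\inf\mathcal R\asymp mM^{-(4s+d)/(2s+d)}$ and $\inf\mathcal R_e\asymp mM^{-2}$.*

**Remark 1.** The noise term is a cost of reconstructing first. Suppose $\sigma$ is known, and subtract $\sigma^2(\operatorname{tr}A)(\mathbf B'\mathbf B)^{-1}$ from $S(\widehat X)$. On balanced sites, the relative error then vanishes whenever $k_*\ll k\ll M$ (see B.2). Under $H_0$ this needs only $M\gg m^{d/(4s+d)}$. By Theorem 1, no plug-in scheme can match this correction, even when $\sigma$ is known.

## 4 Asymptotic laws of the plug-in statistic

### 4.1 Results under the null

Proposition 1 of [16] centers $\widehat{\mathcal S}_{B_T}$ at its own mean. This removes the bias, but leaves a fluctuation caused by the random sites. The next theorem gives the exact condition for each natural centering.

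Let $\mathrm f(x,y)=\sum_jf_{n(j)}(0)e_j(x)e_j(y)$. Let $\mathcal Y$ be the centered Gaussian Hilbert–Schmidt operator with covariance kernel
$$2\pi\big[\mathrm f(x_1,x_2)\,\mathrm f(y_1,y_2)+\mathrm f(x_1,y_2)\,\mathrm f(y_1,x_2)\big].$$

**Theorem 3.** *Assume (i)–(iii) with $l=L=0$, and fix the law of $X$. Then*
$$B_T^{-1/4}(\mathcal S_{B_T}-E\mathcal S_{B_T})\to_D\mathcal Y. \tag{3}$$
*Use the unmodified scheme (2) on independent uniform sites, with $k\to\infty$ and $k^2/M\to0$. Then:*

*(a) $B_T^{-1/4}(\widehat{\mathcal S}_{B_T}-E[\widehat{\mathcal S}_{B_T}\mid Z])\to_D\mathcal Y$, with no further condition.*

*(b) $B_T^{-1/4}(\widehat{\mathcal S}_{B_T}-E\widehat{\mathcal S}_{B_T})\to_D\mathcal Y$ if and only if $m\,(k^2M^{-3}+k^{3-2a}M^{-2})\to0$.*

*(c) $B_T^{-1/4}(\widehat{\mathcal S}_{B_T}-E\mathcal S_{B_T})\to_D\mathcal Y$ if and only if $m\,(k^{1-2a}+kM^{-2})\to0$.*

*(d) The $(e,e)$ entry of the operator in (c) converges in law to $\langle\mathcal Ye,e\rangle$ if and only if $m/M^2\to0$.*

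The proof expands the conditional mean into a linear term and a degenerate $U$-statistic of the sites (see B.4).

For $M=T^\gamma$ and $k\asymp T^{\tilde\alpha}$, the condition in (b) reads $3\gamma>1-\beta/2+2\tilde\alpha$ and $2\gamma>1-\beta/2-(2a-3)\tilde\alpha$. Some $\tilde\alpha\in(0,\gamma/2)$ satisfies both exactly when
$$\gamma>\Big(1-\frac\beta2\Big)\frac{4s+d}{12s+d}. \tag{4}$$

**Remark 2.** The factor $B_T^{-1/4}$ does not appear in [15, 16]. By (3), the limit without it is zero. The reason is that the statistic averages over a band of width $\sqrt{B_T}$, not $B_T$. The ratios $\mathcal R$ and $\mathcal R_e$ do not depend on this normalization, and neither do statistics divided by their exact standard deviation.

### 4.2 Leakage of strong memory

When fine scales have memory above $1/2$, even exact centering does not protect a coarse scale.

**Proposition 1.** *Assume (i) and (iii). Let $e$ have degree $n_0$, let $s>d/2$, and let $1/2<\alpha<1$. Take $f_n=(1+n)^{-2s-d}$ for $n\le n_0$, and $f_n=(1+n)^{-2s-d}|\omega|^{-\alpha}$ for $n>n_0$. On deterministic sites, consider linear reconstructions $\langle\widehat X_t,e\rangle=v'\mathbf Y_t$ such that $\|v\|=O(1)$ and $\sum_iv_if(Z_i)=\langle f,e\rangle$ for all $f\in\Pi_{n_0}$. Standardize $\langle\widehat{\mathcal S}_{B_T}e,e\rangle$ by its own mean and variance.*

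*If $M^a=o(T^\alpha/\sqrt m)$, every such reconstruction gives a Rosenblatt limit. If $M^a\sqrt m/T^\alpha\to\infty$, scheme (2) on balanced sites with $k\asymp M$ gives the limit $N(0,1)$, as full observation does.*

The proof shows that a multiple of order at least $M^{-a}$ of the long memory spectrum always enters the reconstructed coefficient (see B.5).

## 5 Practical illustrations

The numerical study in [16] takes $d=2$, $s=3$ and $\beta=1/4$. Then $a=4$ and $m=T^{7/8}$. The table gives the resulting critical exponents for $M=T^\gamma$.

| Property | Critical $\gamma$ |
|---|---|
| Sufficient condition of [16] under $H_0$ | $8/3$ |
| Equivalence of the operators under $H_0$ | $1/2$ |
| Equivalence of one diagonal entry under $H_0$ | $7/16$ |
| Null limit for scheme (2) centered at its own mean, from (4) | $49/152$ |
| Equivalence of the operators for $l=0.255$, $L=0.4929$ | $\approx0.472$ |
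| Equivalence of one diagonal entry for the same $l,L$ | $\approx0.406$ |

The last two rows use the memory range of Example 1 in [16]. The size experiments there have $k\approx\log T$ and $T^{1/2}\le M\le T^{0.9}$. These orders satisfy the condition of Theorem 3(d), which is consistent with the sizes reported. They do not satisfy that of Theorem 3(c), which requires $k\gg T^{1/8}$.

## 6 Concluding remarks

For the Gaussian class $\mathcal C$, Corollary 1 settles the balance between sampling, smoothness and memory for plug-in schemes. A common memory exponent raises the signal above the noise, and lowers $M_*$ until the aliasing term $m^{d/(4s+d)}$ is reached. Allowing stronger memory at fine scales raises $M_*$. Under $H_0$, no amount of smoothness brings the threshold below $\sqrt m$.

The lower bounds carry over to any larger model class, including non-Gaussian ones. The upper bounds are proved only for Gaussian data. Theorem 1 is a mean square statement. It does not cover moving sites, or reconstruction maps that change with time or combine several times.

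## Appendix A. Spectral and sampling background

The weights in (1) satisfy $0\le q_r\le2\pi/m$. They equal $2\pi/m$ for $|\omega_r|\le h/2-h^2$ and vanish for $|\omega_r|\ge h/2+h^2$. The circulant matrix $A$ has eigenvalues $q_r/2\pi$. Hence
$$0\preceq A\preceq I/m,\qquad \operatorname{rank}A\le m,\qquad c_T:=\operatorname{tr}A\to\frac1{2\pi},\qquad m\operatorname{tr}A^2\to\frac1{2\pi}. \tag{5}$$

Let $x_\omega=(e^{it\omega})_{0\le t<T}$. For even integrable $f$, put
$$\Sigma(f)=\int_{-\pi}^\pi f(\omega)\,x_\omega x_\omega^*\,d\omega,\qquad Q(f)=A^{1/2}\Sigma(f)A^{1/2}.$$
The map $Q$ is linear and order preserving, and $Q(1)=2\pi A$. Parseval's identity gives $\|\Sigma(f)\|^2\le2\pi T\int f^2$. Moreover $\operatorname{tr}Q(f)=\int fp$, where
$$p(\omega)=x_\omega^*Ax_\omega=\frac1{2\pi}\sum_rq_rF_T(\omega-\omega_r).$$
Here $F_T$ is the Fejér kernel, which satisfies $F_T(x)\le\pi^2/(Tx^2)$ for $|x|\le\pi$. Consequently
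$$0\le p\le1/h,\qquad \int p=2\pi c_T,\qquad \int_{|\omega|>h}p\le C/m. \tag{6}$$

We repeatedly use the fact that $-P\preceq R\preceq P$ implies $\|R\|\le\|P\|$. To see this, compare diagonal entries in an eigenbasis of $R$.

**Lemma 1.** *Uniformly in $0\le\alpha\le L<1/2$, we have $\operatorname{tr}Q(|\omega|^{-\alpha})\asymp h^{-\alpha}$ and $\|Q(|\omega|^{-\alpha})\|\asymp h^{-\alpha}/\sqrt m$.*

*Proof.* The lower bound on the trace follows from (6). It gives the lower bound on the norm, since the rank is at most $m$.

For the upper bounds, use $|\omega|^{-\alpha}\le h^{-\alpha}+g$ with $g=|\omega|^{-\alpha}1_{|\omega|\le h}$. The constant part is handled by (5). For $g$, we have $\int gp\le Ch^{-\alpha}$ and
$$\|Q(g)\|\le m^{-1}\Big(2\pi T\int g^2\Big)^{1/2}\le Ch^{-\alpha}/\sqrt m.\qquad\square$$

For a stationary $H$-valued series $D$, let $\tau_D$ be the sum of the spectral densities of its coordinates. Write $S(D,D')=\sum A_{tu}D_t\otimes D'_u$ and $\operatorname{Var}S=E\|S-ES\|^2$.

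**Lemma 2.** *If $D,D'$ are centered, jointly Gaussian and stationary, then*
$$\operatorname{Var}S(D,D')\le2\|Q(\tau_D)\|\,\|Q(\tau_{D'})\|.$$
*For $X$ in $\mathcal C$ and $e$ of degree $n_0$,*
$$\operatorname{Var}S(X)\ge\|Q(\tau_X)\|^2\ge\frac{ch^{-2l}}m,\qquad \operatorname{Var}\langle S(X)e,e\rangle=2\|Q(f_{n_0})\|^2\ge\frac{ch^{-2l}}m .$$

*Proof.* Let $x,y\in\mathbb R^T$ be coordinate series of $D$ and $D'$. Write $A^{1/2}x=Pg$ and $A^{1/2}y=Rg$, with $g$ standard Gaussian. Then
$$\operatorname{Var}(x'Ay)\le2\|P'R\|^2=2\operatorname{tr}(PP'RR').$$
Sum over both coordinates and apply the Cauchy–Schwarz inequality.

For $X$, the $(i,j)$ entry of $S(X)$ has variance $(1+1_{i=j})\operatorname{tr}[Q(f_{n(i)})Q(f_{n(j)})]$. Summation and Lemma 1 give the remaining claims. $\square$

The next lemma is a Marcinkiewicz–Zygmund estimate of the kind studied in [8]. Put
$$G=\mathbf B'\mathbf B/M,\qquad \mathbf R=\Big[\sum_{j>k}\lambda_je_j(Z_i)e_j(Z_{i'})\Big]_{i,i'\le M}.$$

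**Lemma 3.** *If $\delta$ is a small enough constant, balanced sites satisfy $G\succeq I/4$ and $\|\mathbf R\|_{\rm op}\le CMk^{-a}$. They exist when $M\ge Ck$. Independent uniform sites are balanced with probability at least $1-Cke^{-cM/k}$.*

*Proof.* Let $f\in\Pi_N$. After rescaling, interior elliptic estimates and Sobolev embedding give, on geodesic balls,
$$\sup_{\mathbb B(x,3/N)}\big(f^2+N^{-2}|\nabla f|^2\big)\le CN^d\sum_{i=0}^d\int_{\mathbb B(x,4/N)}|N^{-2i}\Delta^if|^2\,d\nu .$$
Sum over a maximal $1/N$-separated set $\mathcal X$. The balls have bounded overlap, and $\|\Delta^if\|\le CN^{2i}\|f\|$. Hence
$$\sum_{x\in\mathcal X}\sup_{\mathbb B(x,3/N)}\big(f^2+N^{-2}|\nabla f|^2\big)\le CN^d\|f\|^2. \tag{7}$$
The cells have diameter at most $2\delta/N$. Thus $\sum_O\nu(O)(\operatorname{osc}_Of)^2\le C\delta^2\|f\|^2$, with $C$ independent of $\delta\le1/2$. For small $\delta$, balanced sites therefore satisfy
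$$\frac1M\sum_if(Z_i)^2\ge\frac12\sum_O\nu(O)\inf_Of^2\ge\frac12(1-C\delta)^2\|f\|^2\ge\frac14\|f\|^2 .$$

Fix such a $\delta$. Every ball of radius at most $1/N$ then contains at most $CM/k$ sites. Applying (7) in degree $2^{r+1}N$ gives
$$\sum_if(Z_i)^2\le CM2^{rd}\|f\|^2\qquad\text{for }f\in\Pi_{2^{r+1}N}.$$
So the degrees in $(2^rN,2^{r+1}N]$ contribute at most $C(2^{rd}k)^{-a}M2^{rd}$ to $\|\mathbf R\|_{\rm op}$. Summing over $r\ge0$ gives the bound on $\mathbf R$.

Finally, every cell has measure of order $1/k$. Existence follows by rounding the numbers $M\nu(O)$. The probability bound follows from the binomial Chernoff inequality and a union bound. $\square$

The last lemma adapts the classical cubature argument based on squares that vanish at the nodes.

**Lemma 4.** *Fix $J=\dim\Pi_{n_0}$. For any sites and any $v\in\mathbb R^M$, put $v[f]=\sum_iv_if(Z_i)$ and $g=\sum_{j\le J}v[e_j]e_j$. Then*
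$$\|v\|^2\ge\frac{\|g\|^2}{JM},\qquad \sum_{j>J}\lambda_j\,v[e_j]^2\ge cM^{-a}\|g\|^2 .$$

*Proof.* The first bound is the Cauchy–Schwarz inequality, since $\sum_{j\le J}e_j^2=J$.

For the second, let $k'=\dim\Pi_{N'}$ be the least sieve dimension with $k'\ge2JM$. Let $u_1,\dots,u_r$ be an orthonormal basis of the elements of $\Pi_{N'}$ that vanish at all sites. Then $r\ge k'-M$. The function $\chi=\sum_iu_i^2/k'$ satisfies $0\le\chi\le1$ and $\int(1-\chi)\,d\nu\le1/(2J)$.

Put $\varphi=g\chi\in\Pi_{n_0+2N'}$. Then $\|\varphi\|\le\|g\|$. Since $\|g\|_\infty^2\le J\|g\|^2$, also $\langle\varphi,g\rangle\ge\|g\|^2/2$. Because $\varphi$ vanishes at the sites,
$$0=v[\varphi]=\langle\varphi,g\rangle+\sum_{n_0<n(j)\le n_0+2N'}\langle\varphi,e_j\rangle\,v[e_j].$$
Hence the sum of $v[e_j]^2$ over this range is at least $\|g\|^2/4$. On this range $\lambda_j\ge cM^{-a}$. $\square$

## Appendix B. Proofs of the results

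### B.1 Proof of Theorem 1

**Step 1: three models.** Put $\psi_0(\omega)=\cos\omega$. For $0<\alpha<1/2$, put $\psi_\alpha(\omega)=|\omega|^{-\alpha}-\pi^{-\alpha}/(1-\alpha)$. These functions are square integrable and have mean zero. Their Fourier coefficients $\hat\psi_\alpha(u)=\frac1{2\pi}\int e^{iu\omega}\psi_\alpha$ are therefore square summable and vanish at $u=0$.

Let $J$ be a sieve dimension, to be chosen independently of the sites. For $\vartheta=(\vartheta_1,\vartheta_2)$, define
$$f_{n(j)}=\frac{\lambda_j}{2\pi}(1+\vartheta_1\psi_l)\quad(j\le J),\qquad f_{n(j)}=\frac{\lambda_j}{2\pi}(1+\vartheta_2\psi_L)\quad(j>J).$$
We use $\vartheta\in\{(\theta,\theta),(2\theta,\theta),(\theta,2\theta)\}$, where $\theta=\theta(l,L)\le1/4$ is fixed in Step 3. All three models belong to $\mathcal C$ when $\Lambda\ge\Lambda_0:=2\pi/\theta$. Under $H_0$ they are moving averages of order one.

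Put
$$C_1=\sum_{j\le J}\lambda_je_j\otimes e_j,\qquad C_2=\sum_{j>J}\lambda_je_j\otimes e_j,\qquad \kappa_1=\frac{\int\psi_lp}{\int p},\qquad\kappa_2=\frac{\int\psi_Lp}{\int p}.$$
Then $E_\vartheta S(X)=c_T\sum_{i=1}^2(1+\vartheta_i\kappa_i)C_i$. By (6), for large $T$,
$$\kappa_1,\kappa_2\ge\tfrac12,\qquad \kappa_1\ge ch^{-l},\qquad\kappa_2\ge ch^{-L}. \tag{8}$$

**Step 2: the nonlinear part.** Condition on the sites. Let $\Sigma_i$ be the $M\times M$ matrix of the kernel of $C_i$ at the sites. In all three models, $\mathbf Y_t$ has the same law $N(0,\Sigma_Y)$, where $\Sigma_Y=\Sigma_1+\Sigma_2+\sigma^2I$.

Projecting $\Phi$ onto the affine functions of $\mathbf Y_t$ therefore gives a decomposition that does not depend on $\vartheta$:
$$\widehat X_t=\phi_0+K\mathbf Y_t+\Psi_t,\qquad K:\mathbb R^M\to H .$$
Here $\Psi_t$ is centered and uncorrelated with $\mathbf Y_t$. Its covariance operator $\Gamma$ does not depend on $\vartheta$ either. Since $E[\mathbf Y_u\mid\mathbf Y_t,\xi_t]$ is linear in $\mathbf Y_t$, the variable $\Psi_t$ is uncorrelated with every $\mathbf Y_u$.

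For $u\ne0$, the cross-covariance of $\Sigma_Y^{-1/2}\mathbf Y_t$ and $\Sigma_Y^{-1/2}\mathbf Y_{t+u}$ is
$$\Sigma_Y^{-1/2}\big(\vartheta_1\hat\psi_l(u)\Sigma_1+\vartheta_2\hat\psi_L(u)\Sigma_2\big)\Sigma_Y^{-1/2}.$$
This matrix is symmetric. Its operator norm is at most one, and at most $r_u=2\theta\max\{|\hat\psi_l(u)|,|\hat\psi_L(u)|\}$.

Fix $g\in H$. By independence of the $\xi_t$, the lag $u$ covariance of $\langle\Psi_t,g\rangle$ equals that of $E[\langle\Psi_t,g\rangle\mid\mathbf Y_t]$. The Hermite expansion of this conditional expectation has no terms of degree zero or one. Diagonalizing the matrix above and applying Mehler's formula gives
$$\big|E_\vartheta\langle\Psi_t,g\rangle\langle\Psi_{t+u},g\rangle\big|\le r_u^2\,\langle\Gamma g,g\rangle .$$
This is the usual Hermite rank inequality; compare [1, Lemma 1].

Since $|A_{tu}|\le A_{tt}=c_T/T$, it follows that
$$E_\vartheta S(\Psi)=c_T(\Gamma+\mathcal E_\vartheta),\qquad -\eta\Gamma\preceq\mathcal E_\vartheta\preceq\eta\Gamma,\qquad \eta=\sum_{u\ne0}r_u^2\le C(l,L)\,\theta^2 .$$

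**Step 3: positivity.** Put $\Delta_i=K\Sigma_iK^*-C_i$ and
$$\mathcal N=\sigma^2KK^*+\Gamma+c_T^{-1}\Big(\sum_{t,u}A_{tu}\Big)\phi_0\otimes\phi_0 .$$
All three summands of $\mathcal N$ are positive operators. The bias is
$$\mathcal B_\vartheta:=c_T^{-1}E_\vartheta[S(\widehat X)-S(X)]=\sum_{i=1}^2(1+\vartheta_i\kappa_i)\Delta_i+\mathcal N+\mathcal E_\vartheta. \tag{9}$$

Let $|\cdot|$ denote either $\|\cdot\|$ or the seminorm $|\langle\,\cdot\,e,e\rangle|$. In both cases $|\mathcal E_\vartheta|\le\eta|\mathcal N|$ and $\sigma^2|KK^*|\le|\mathcal N|$. Let $\epsilon$ be the largest of the three values $|\mathcal B_\vartheta|$.

Subtracting (9) at $(\theta,\theta)$ from (9) at each of the other two points gives
$$\theta\kappa_i|\Delta_i|\le2\epsilon+2\eta|\mathcal N|,\qquad i=1,2. \tag{10}$$
By (8), $(1+\theta\kappa_i)/(\theta\kappa_i)\le3/\theta$. Inserting (10) into (9) at $(\theta,\theta)$ yields
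$$|\mathcal N|\le\frac{13}\theta\big(\epsilon+\eta|\mathcal N|\big).$$
As $\eta\le C(l,L)\theta^2$, we can fix $\theta$ so that $13\eta/\theta\le1/2$. Then $|\mathcal N|\le C\epsilon$. With (8) and (10), we obtain
$$|KK^*|\le C\epsilon,\qquad|\Delta_1|\le Ch^l\epsilon,\qquad|\Delta_2|\le Ch^L\epsilon. \tag{11}$$

**Step 4: the operator bound.** Use the Hilbert–Schmidt norm in (11). Let $J$ be the least sieve dimension with $J\ge\max\{\bar k,\underline k\}$, so that $J$ has the order of this maximum. Write $\mu_i$ for the $i$th largest singular value. The additive singular value inequality gives
$$cJ^{-a}\le\lambda_{4J}=\mu_{3J}(C_2)\le\mu_{2J}(K\Sigma_2K^*)+\|\Delta_2\|/\sqrt J. \tag{12}$$

If $J\ge M$, the first term on the right vanishes, because $K\Sigma_2K^*$ has rank at most $M$.

If $J<M$, then $J\ge\bar k$ forces $J^a\ge Mh^{-L}$. For any sites, $\operatorname{tr}\Sigma_2=M\sum_{j>J}\lambda_j\le CMJ^{1-a}$. The multiplicative singular value inequality, applied to $K\Sigma_2^{1/2}$, gives
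$$\mu_{2J}(K\Sigma_2K^*)\le\mu_J(KK^*)\,\mu_J(\Sigma_2)\le\frac{\|KK^*\|}{\sqrt J}\cdot\frac{\operatorname{tr}\Sigma_2}{J}\le\frac{C\epsilon h^L}{\sqrt J}.$$

In both cases, (11) and (12) imply $\epsilon\ge ch^{-L}J^{1/2-a}$. So for almost every choice of sites, the three conditional mean square errors add up to at least $ch^{-2L}J^{1-2a}$. After integration over the sites, one of the three models has mean square error at least of this order.

In each of the three models, Lemmas 1 and 2 and $J\ge\underline k$ give
$$\operatorname{Var}S(X)\le\frac Cm\big(h^{-l}+J^{1-a}h^{-L}\big)^2\le\frac{Ch^{-2l}}m .$$
Thus $\mathcal R\ge c\,mh^{2(l-L)}J^{1-2a}=c\,(k_*/J)^{2a-1}$.

**Step 5: the entry bound.** Use the seminorm in (11). Let $e=e_{j_0}$ have degree $n_0$. Take $J=\dim\Pi_{n_0}$ and $v=K^*e$. In the notation of Lemma 4,
$$|KK^*|=\|v\|^2,\qquad|\Delta_1|=\Big|\sum_{j\le J}\lambda_jv[e_j]^2-\lambda_{j_0}\Big|,\qquad|\Delta_2|=\sum_{j>J}\lambda_jv[e_j]^2 .$$
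If $|\Delta_1|\ge\lambda_{j_0}/2$, then $\epsilon\ge ch^{-l}$. Otherwise $\|g\|^2\ge\lambda_{j_0}/2$, and Lemma 4 together with (11) gives
$$\epsilon\ge c\,(M^{-1}+h^{-L}M^{-a}).$$
In the three models, $\operatorname{Var}\langle S(X)e,e\rangle\le Ch^{-2l}/m$. Integrating over the sites as in Step 4 proves the bound on $\mathcal R_e$. $\square$

### B.2 Proof of Theorem 2

Fix balanced sites. Split $X=X^{\le}+X^>$ at degree $N$. Then
$$\widehat X_t=X_t^{\le}+V_t,\qquad V_t=b'(\mathbf B'\mathbf B)^{-1}\mathbf B'\big(X^>_t(Z_i)+\varepsilon_{i,t}\big)_{i\le M},$$
and $V$ is independent of $X^\le$.

The vector on the right has spectral density matrix at most $C(|\omega|^{-L}\mathbf R+I)$. By Lemma 3, the spectral density operator of $V$ is therefore at most
$$C\big(k^{-a}|\omega|^{-L}+M^{-1}\big)I\quad\text{on }\Pi_N. \tag{13}$$
Put $y=h^l(k^{-a}h^{-L}+M^{-1})$, so that $z\asymp mky^2$ and $z_e\asymp my^2$.

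The bias is
$$ES(\widehat X)-ES(X)=ES(V)-ES(X^>). \tag{14}$$
By (13) and Lemma 1, its norm is at most $C\sqrt k\,h^{-l}y$. By Lemma 2, it contributes at most $Cmky^2$ to $\mathcal R$.

For the variance, put $D=\widehat X-X=V-X^>$. Then
$$S(\widehat X)-S(X)=S(X,D)+S(D,X)+S(D,D).$$
We have $\tau_D\le Ck(k^{-a}|\omega|^{-L}+M^{-1})$, so $\|Q(\tau_D)\|\le Cky\,\|Q(\tau_X)\|$. Lemma 2 gives
$$\operatorname{Var}\big(S(\widehat X)-S(X)\big)\le C(ky+k^2y^2)\operatorname{Var}S(X). \tag{15}$$
So far $k\le m$ has not been used. It gives $k^2y^2\le Cz$, and the bound on $\mathcal R$ follows.

For $\mathcal R_e$, repeat the argument with the scalar series $\langle X_t,e\rangle$ and $\langle V_t,e\rangle$. By (13), the result is $C(my^2+y+y^2)$.

For uniform sites that are not balanced, $\widehat X=0$. The conditional relative error is then at most
$$1+\frac{(\operatorname{tr}Q(\tau_X))^2}{\|Q(\tau_X)\|^2}\le1+m,$$
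and likewise for the entry. Lemma 3 bounds the probability of this event. $\square$

The correction in Remark 1 removes the noise part of $ES(V)$ exactly and leaves (15) unchanged. The relative squared bias becomes $O((k_*/k)^{2a-1})$, while $ky\le(\underline k/k)^{a-1}+k/M$. Both vanish when $k_*\ll k\ll M$, by (16) below.

### B.3 Proof of Corollary 1

By (iii), $h^{-1}\le m$. Hence $k_*^{2a-1}=mh^{-2(L-l)}\le m^2$. Since $2a-1>3$,
$$k_\circ\le k_*\le m^{2/3},\qquad (\underline k/k_*)^{2a-2}=k_*/m\to0. \tag{16}$$
Also $h^Lk_*^a=h^l\sqrt{mk_*}$, so
$$\frac{\bar k}{k_*}=\min\left\{\frac M{k_*},\ \Big(\frac M{h^l\sqrt{mk_*}}\Big)^{1/a}\right\}.$$
Theorem 1 now gives both necessity statements and both divergence statements.

If $M/M_*\to\infty$, let $k/k_*\to\infty$ so slowly that $k\le m$, $M/k\to\infty$ and $h^{2l}mk/M^2\to0$. Theorem 2 gives $\mathcal R\to0$. For $\mathcal R_e$, let $k/k_\circ\to\infty$ slowly instead. With the extra logarithmic factor we can also arrange $M/(k\log T)\to\infty$, which covers uniform sites.

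Under $H_0$ we have $\bar k=M^{1/a}$ and $\underline k=1$. The choice $k\asymp M^{1/a}$ gives $z\asymp mM^{-2+1/a}$ and $z_e\asymp mM^{-2}$. When $M\le m$, these terms dominate in Theorem 2 and match Theorem 1. $\square$

### B.4 Proof of Theorem 3

Note that $B_T^{-1/4}\mathcal S_{B_T}=\sqrt m\,S(X)$.

**Proof of (3).** For $g=f_n-f_n(0)$, continuity at zero and (6) give
$$m\|Q(g)\|^2\le m\|Q(|g|)\|_{\rm op}\operatorname{tr}Q(|g|)\le2\pi\|g\|_\infty\int|g|p\to0 .$$
The entries of $\sqrt m\,S(X)$ with $i\le j$ are uncorrelated. By the last display and (5), their variances tend to $2\pi(1+1_{i=j})f_{n(i)}(0)f_{n(j)}(0)$.

A finite linear combination of entries is a quadratic form in standard Gaussian variables, with eigenvalues $O(m^{-1/2})$. After centering it is asymptotically normal, by Lyapunov's theorem. The variances of the entries are at most $C\lambda_i\lambda_j$, which is summable. This gives tightness, and (3) follows.

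**Proof of (a), (c) and (d).** The sites are balanced with probability tending to one, and $ky=k^{1-a}+k/M\to0$. By (15),
$$\sqrt m\big(S(\widehat X)-E[S(\widehat X)\mid Z]\big)=\sqrt m\big(S(X)-ES(X)\big)+o_P(1). \tag{17}$$
This proves (a).

Each other centering adds to (17) a function $\zeta_T$ of $Z$, which is independent of $X$. The limit remains $\mathcal Y$ if and only if $\zeta_T\to0$ in probability. Indeed, convergence of the sum makes $\zeta_T$ tight. Its characteristic functional then tends to one, because that of $\mathcal Y$ never vanishes. The same argument applies to a single entry.

For (c), the two terms of (14) act on orthogonal subspaces. We have $\|ES(X^>)\|^2\asymp k^{1-2a}$ and $E[S(V)\mid Z]\succeq c_T\sigma^2(\mathbf B'\mathbf B)^{-1}$. Since $\operatorname{tr}\mathbf B'\mathbf B=kM$, convexity gives $\|(\mathbf B'\mathbf B)^{-1}\|^2\ge k/M^2$. With the upper bound in B.2, the squared conditional bias on balanced sites has exact order $k^{1-2a}+k/M^2$. This proves (c).

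Let $r(x,y)$ be the kernel of $ES(X^>)$. It is constant on the diagonal, and
$$\|r\|_\infty=r(x,x)\le Ck^{1-a},\qquad \|r\|^2\asymp k^{1-2a}.$$
Put $\varsigma=c_T\sigma^2+r(x,x)\asymp1$. Separating equal and distinct sites gives
$$E[S(V)\mid Z]=\frac\varsigma MG^{-1}+G^{-1}UG^{-1},\qquad U=\frac1{M^2}\sum_{i\ne i'}r(Z_i,Z_{i'})\,b(Z_i)b(Z_{i'})'. \tag{18}$$
The $U$-statistic is degenerate, since $r(x,\cdot)\perp\Pi_N$. Using $\|b(x)\|^2=k$, we find
$$E\|G-I\|^2=\frac{k(k-1)}M,\qquad E\|U\|^2\asymp\frac{k^2\|r\|^2}{M^2}\asymp\frac{k^{3-2a}}{M^2}. \tag{19}$$
Thus $\|G-I\|=o_P(1)$ and $\|U\|=o_P(1/M)$. The $(e,e)$ entry of (18) is therefore $(\varsigma+o_P(1))/M$, which proves (d).

**Proof of (b).** Put $D_0=-\varsigma(G-I)/M+U$. Its two terms are centered and uncorrelated, so
$$\rho^2:=E\|D_0\|^2\asymp k^2M^{-3}+k^{3-2a}M^{-2}.$$
We show that $\|D_0\|$ has order $\rho$ with probability bounded below, and that $D_0$ is the leading random term of (18).

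*Fourth moment.* For a symmetric degenerate Hilbert-valued kernel $w$, the randomization and Khinchin inequalities [6, Chapter 3] give
$$E\Big\|\sum_{i\ne i'}w(Z_i,Z_{i'})\Big\|^4\le C\,E\Big(\sum_{i\ne i'}\|w(Z_i,Z_{i'})\|^2\Big)^2 .$$
Apply this to the symmetrized kernel of $U$. The variables $r(Z_i,Z_{i'})^2$ attached to different unordered pairs are uncorrelated, because $\int r(x,y)^2d\nu(y)$ is constant. Hence
$$E\|U\|^4\le Ck^4M^{-8}\big(M^4\|r\|^4+M^2\|r\|_\infty^2\|r\|^2\big)\le C\rho^4,$$
where we used $\|r\|_\infty^2\le Ck\|r\|^2$.

The matrix $G-I$ is an average of independent centered terms of norm at most $k$, so $E\|G-I\|^4\le Ck^4/M^2$. Therefore $E\|D_0\|^4\le C\rho^4$. The Paley–Zygmund inequality gives
$$P(\|D_0\|\ge\rho/2)\ge c. \tag{20}$$

*A negative moment.* The unconditional mean involves unbalanced sites, so we must control $\lambda_{\min}(G)$ on that event. As in [11], we use a small ball bound.

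A nonzero trigonometric polynomial $P$ of degree at most $N$ satisfies $|P|\le t\|P\|_\infty$ on a set of length at most $Ct^{1/(2N)}$ in each period [12]. Polar coordinates about a maximum point of $|f|$ then give
$$\nu(|f|\le t)\le Ct^{1/(2N)}\qquad\text{for }f\in\Pi_N,\ \|f\|=1 .$$
For $t\le1$, take a $t/\sqrt k$-net of the unit sphere of $\Pi_N$, with at most $(3\sqrt k/t)^k$ elements. If $\lambda_{\min}(G)\le t^2$, some element of the net has empirical norm at most $2t$. Its absolute value is then at most $3t$ at half of the sites or more. Since $Nk\le k^2=o(M)$,
$$P(\lambda_{\min}(G)\le t^2)\le(3\sqrt k/t)^k\,2^M\big(Ct^{1/(2N)}\big)^{M/2}\le C^Mt^{M/(8N)} .$$
In particular, $G$ is almost surely invertible. As $M/(8N)\ge5$ for large $T$, integration gives $E\lambda_{\min}(G)^{-2}\le e^{CN}$.

*The remainder.* Let $D_1=E[S(V)\mid Z]-\varsigma I/M-D_0$. On balanced sites, $\|G^{-1}\|_{\rm op}\le4$, and (18) gives
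$$\|D_1\|\le C\|G-I\|\big(\|G-I\|/M+\|U\|\big).$$
By (19), the expectation of the right side is $O(\rho k/\sqrt M)=o(\rho)$.

On unbalanced sites, use
$$\|E[S(V)\mid Z]\|\le\operatorname{tr}E[S(V)\mid Z]\le\varsigma/\lambda_{\min}(G).$$
By the Cauchy–Schwarz inequality and Lemma 3, these sites contribute at most $C\sqrt k\,e^{CN-cM/k}$ to $E\|D_1\|$. Since $N\le k=o(\sqrt M)$, this is $O(e^{-c\sqrt M})=o(\rho)$.

Consequently,
$$E[S(\widehat X)\mid Z]-ES(\widehat X)=D_0+D_1-ED_1=D_0+o_P(\rho).$$
By the definition of $\rho$ and by (20), $\sqrt m$ times this quantity tends to zero in probability if and only if $m\rho^2\to0$. $\square$

### B.5 Proof of Proposition 1

Exactness on $\Pi_{n_0}$ gives
$$v'\mathbf Y_t=w_t+\sqrt\ell\,\zeta_t,\qquad \ell=\sum_{n(j)>n_0}\lambda_jv[e_j]^2 .$$
Here $w$ is Gaussian white noise with variance of order one. The series $\zeta$ is Gaussian, independent of $w$, and has spectral density $|\omega|^{-\alpha}$. By Lemma 4, $\ell\ge cM^{-a}$. For scheme (2) on balanced sites with $k\asymp M$, Lemma 3 gives $\|v\|^2\le4/M$ and $\ell=v'\mathbf Rv\le CM^{-a}$.

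The covariance of $\zeta$ at lag $u$ is asymptotic to $cu^{\alpha-1}$. By the noncentral limit theorem [17], $\sum_{t<T}\zeta_t^2$ has standard deviation of order $T^\alpha$, and its standardized version has a Rosenblatt limit. We show that $m\zeta'A\zeta$ has the same properties.

Put $P=I-mA$, so that $0\preceq P\preceq I$. Split $|\omega|^{-\alpha}=g_1+g_2$, where $g_1$ is the restriction to $|\omega|\le h/8$. On that band,
$$x_\omega^*Px_\omega\le\sum_{|\omega_r|\ge h/4}F_T(\omega-\omega_r)\le C/h .$$
Therefore
$$\|P^{1/2}\Sigma(|\omega|^{-\alpha})P^{1/2}\|\le\frac Ch\int g_1+\Big(2\pi T\int g_2^2\Big)^{1/2}\le Ch^{-\alpha}\sqrt m=CT^\alpha m^{1/2-\alpha}.$$
So $\zeta'P\zeta$ has standard deviation $o(T^\alpha)$, as required.

Finally,
$$\langle S(\widehat X)e,e\rangle=w'Aw+2\sqrt\ell\,w'A\zeta+\ell\,\zeta'A\zeta .$$
The first term has standard deviation of order $m^{-1/2}$ and is asymptotically normal, by (5). The third has standard deviation of order $\ell T^\alpha/m$. By Lemma 2, the standard deviation of the middle term is at most a constant times the geometric mean of these two.

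If $M^a=o(T^\alpha/\sqrt m)$, the third term dominates for every admissible $v$. If $M^a\sqrt m/T^\alpha\to\infty$, the first term dominates for scheme (2). $\square$
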